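\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\tr}{^{\mathsf{\scriptscriptstyle T}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{A Sharp Cube-Root Limit to the BRAVO Effect\\ in Critically Loaded Jackson Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the asymptotic variance rates of flows in open Jackson networks that have single exponential servers and arbitrary routing, start empty, and have no overloaded station. We prove that every flow downstream of a critically loaded station is strictly less variable than it is when all stations have spare capacity. Thus the BRAVO effect (Balancing Reduces Asymptotic Variance of Outputs) occurs in every topology. We then determine how strong it can be. With $b\ge1$ critical stations upstream, the ratio of the two variance rates is at least $c\,b^{-1/3}$ for a universal constant $c>0$, and queues in series attain this order. For a flow on a feedback loop, the ratio also has a positive lower bound that depends only on the probability that a job returns to the flow. The main tool is a transient form of the arrival theorem, which gives a finite-time variance inequality valid at all loads.
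\end{abstract}

\section{Introduction}
\label{sec:intro}

The variability of the traffic that one queue passes to another is a classical subject of queueing theory. It is also the basic input of network decomposition methods, such as that of \cite{WY}. For a counting process $F$, its long-run measure is the asymptotic variance rate
\begin{equation}
\label{eq:sigma}
\sigma^2:=\lim_{t\to\infty}\frac{\Var F(t)}{t}.
\end{equation}
Moka, Nazarathy and Scheinhardt \cite{MNS} determine this rate for the flows of a stable multi-class network. They show that it is the same as if all service times were zero. In particular, no choice of service rates within the stability region makes a flow more regular in the long run.

Critical loading is different. The output of an M/M/1 queue has asymptotic variance-to-mean ratio $1$ at every load except load one, where the ratio is $2(1-2/\pi)$ \cite{AMNW}. This is the BRAVO effect, first found for finite buffers in \cite{NW}. It has since been studied for GI/G/1 and many-server queues \cite{AMNW,DLN,NP}. All of this work concerns a single station, and \cite{MNS} closes by posing the variability of flows in critical networks as an open problem.

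Diffusion limits for such networks are known \cite{CM}, but they are nonlinear functionals of a multidimensional Brownian motion and their variances cannot simply be read off. A line of identical queues is an exception. Its limit \cite{GW} has the law of an extreme eigenvalue of a random matrix \cite{Bar,GTW}, and so $K$ critical stations in series reduce the output variance by a factor of order $K^{-1/3}$. This raises two questions. Does balancing reduce variance in every network? And can splitting, merging and feedback be used to do much better than a line?

For Jackson networks that start empty and have no overloaded station, we show that the answers are yes and no, respectively. By Theorem~\ref{thm:main}, a flow with $b\ge1$ critical stations upstream satisfies
\[
c\,b^{-1/3}\,\breve\sigma^2\ \le\ \sigma^2\ <\ \breve\sigma^2 ,
\]
where $\breve\sigma^2$ is the zero service time value of \cite{MNS} and $c$ is a numerical constant. The order of the lower bound cannot be improved.

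The exponent $1/3$ is that of the Kardar--Parisi--Zhang class. Lower bounds with this exponent have been proved for one-dimensional particle systems by couplings that use the order of the sites \cite{BS,BKS}. A general network has no such order, and our argument works along the time axis instead. We show that the distribution of the state seen by a moving job evolves almost as the network itself does, with an error bounded by the relative growth of the mean flow rate. It follows that a flow can have small variance only while its mean rate grows quickly (Theorem~\ref{thm:finite}). With $b$ bottlenecks, only a limited amount of growth is available.

Section~\ref{sec:model} describes the model and states the results. Section~\ref{sec:diff} derives a variational form of the diffusion limit, which Sections~\ref{sec:bravo} and~\ref{sec:feedback} use to prove the strict reduction and to treat feedback. Section~\ref{sec:arrival} proves the transient arrival theorem and Section~\ref{sec:lower} deduces the cube-root bound. Section~\ref{sec:example} contains examples, including the extremal one, and Section~\ref{sec:conclusion} concludes.

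\section{Model and Main Results}
\label{sec:model}

There are $K$ stations, each with one work-conserving server and an unlimited buffer. The index $0$ stands for the outside. Let $Q_k(t)$ be the number of jobs at station $k$ at time $t$. Let $D_{k,l}(t)$ be the number of moves from $k$ to $l$ during $[0,t]$, for $k,l\in\{0,\dots,K\}$, with $D_{0,0}=0$.

\subsection*{Probabilistic Assumptions}

\begin{enumerate}
\item[(A1)] Exogenous arrivals to $k$ are Poisson with rate $\alpha_k\ge0$, and service times at $k$ are exponential with rate $\mu_k\in(0,\infty)$. A job served at $k$ moves to $l\in\{0,\dots,K\}$ with probability $p_{k,l}$. All these primitives are independent, and $Q(0)=0$.
\end{enumerate}

We construct the network from independent Poisson clocks, one for each pair $(k,l)$, with rate $\mu_kp_{k,l}$ if $k\ge1$ and rate $\alpha_l$ if $k=0$. When the clock $(k,l)$ rings, a job moves from $k$ to $l$, provided that $k=0$ or $Q_k>0$. In this \emph{clock coupling}, adding initial jobs or exogenous arrivals can only increase the queue lengths and add moves.

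\subsection*{Structural Network Assumptions}

Let $P=(p_{k,l})_{k,l=1}^K$.
\begin{enumerate}
\item[(A2)] The spectral radius of $P$ is below $1$, and all entries of $\lambda:=(I-P\tr)^{-1}\alpha$ are positive.
\item[(A3)] $\lambda_k\le\mu_k$ for every station $k$.
\end{enumerate}
The stations in $\cB:=\{k:\lambda_k=\mu_k\}$ are called \emph{critical}. Put $\lambda_{k,l}:=\lambda_kp_{k,l}$ for $k\ge1$, $\lambda_{0,l}:=\alpha_l$ and $\lambda_{0,0}:=0$. Then $\sum_{l=0}^K\lambda_{k,l}=\sum_{l=0}^K\lambda_{l,k}=\lambda_k$ for each station $k$. Write $G:=(I-P)^{-1}$.

\subsection*{Flows}

Fix a destination $j\in\{0,\dots,K\}$ and a set of origins $S\subseteq\{0,\dots,K\}$. The associated \emph{flow} and its nominal rate are
\[
F(t):=\sum_{i\in S}D_{i,j}(t),\qquad \gamma:=\sum_{i\in S}\lambda_{i,j},
\]
and we assume $\gamma>0$. This covers a single flow $i\to j$, the total arrival process to a station, and the total output of the network. The mean number of moves counted by $F$ that a job now at $k$ will make is
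\[
m_k:=\sum_{i\in S\setminus\{0\}}G_{k,i}\,p_{i,j},\qquad m_0:=0 .
\]
Define
\[
M:=m_j,\qquad b:=\#\{k\in\cB: m_k>0\},\qquad \breve\sigma^2:=\gamma(1+2M).
\]
Thus $M$ is the mean number of further passes by a job that has just used the flow, and $b$ is the number of critical stations upstream of the flow. Conditioning on the first pass gives
\begin{equation}
\label{eq:mk}
m_k\le 1+M\qquad\text{for all }k.
\end{equation}
For a single flow $i\to j$, $\breve\sigma^2$ is the expression in \cite[Theorem~1(iii)]{MNS} with Poisson arrivals. It does not involve the service rates.

\subsection*{Main Results}

\begin{theorem}
\label{thm:main}
There is a universal constant $c>0$ with the following property. For every network satisfying (A1)--(A3) and every flow in it, the limit \eqref{eq:sigma} exists, and:
\begin{enumerate}
\item[(i)] $\sigma^2=\breve\sigma^2$ if $b=0$, and $\sigma^2<\breve\sigma^2$ if $b\ge1$.
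\item[(ii)] $\sigma^2\ge c\,b^{-1/3}\,\breve\sigma^2$ if $b\ge1$.
\item[(iii)] $\sigma^2\ge c\,\min(M,1)^{10}\,\breve\sigma^2$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(iv)] The infimum of $\sigma^2/\breve\sigma^2$, over all such networks with $K$ stations and all their flows, lies between two universal positive multiples of $K^{-1/3}$.
\end{enumerate}
\end{theorem}

The upper bound in (iv) comes from the known results on queues in series. We have not tried to optimize the constants, or the power $10$ in (iii). The key to (ii) is the following inequality. It holds at all loads and does not involve the number of stations. Write $\Theta(t):=\E F(t)$ and $\theta(t):=\Theta'(t)$.

\begin{theorem}
\label{thm:finite}
Assume (A1) and (A2). Then $\theta$ is positive and nondecreasing on $(0,\infty)$. Let $0<t_0<t_1$, and let $V\ge1$ satisfy $\Var\big(F(v)-F(r)\big)\le V$ for all $t_0\le r\le v\le t_1$. Then
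\[
\Theta(t_1)-\Theta(t_0)\le128\,(1+M)\,V\Big(1+96\sqrt V\,\log\frac{\theta(t_1)}{\theta(t_0)}\Big).
\]
\end{theorem}

For example, suppose that $N$ departures from the network are expected in a period during which the mean departure rate at most doubles. Then $V$ is at least a universal multiple of $N^{2/3}$.

Existence of the limit is proved in Section~\ref{sec:diff}. Parts (i), (iii), (ii) and (iv) are proved in Sections~\ref{sec:bravo}, \ref{sec:feedback}, \ref{sec:lower} and~\ref{sec:example}, respectively. Assumption (A3) is in force throughout Sections~\ref{sec:diff}--\ref{sec:feedback}.

\section{The Diffusion Limit}
\label{sec:diff}

The weak convergence below is of a known kind \cite{CM}, and the contraction argument is that of Harrison and Reiman \cite{HR}. We give the derivation because we need convergence of moments and a particular form of the limit.

The reversed routing probabilities are $p^*_{k,l}:=\lambda_{l,k}/\lambda_k$, for $k\ge1$ and $l\ge0$. The matrix $P^*=(p^*_{k,l})_{k,l=1}^K$ is similar to $P\tr$. Put
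\[
g(k,l):=\frac{\big((I-P^*)^{-1}\big)_{k,l}}{\lambda_l}=\frac{G_{l,k}}{\lambda_k},
\]
with $g(k,l):=0$ if $k=0$ or $l=0$. Let $\beta_i:=\lambda_{i,j}/\gamma$ for $i\in S$. Then
\begin{equation}
\label{eq:betag}
\gamma\sum_{i\in S}\beta_i\,g(i,l)=m_l .
\end{equation}

Let $T_k(t)$ be the busy time of station $k$ in $[0,t]$. Put $z_k(t):=t-\mu_kT_k(t)/\lambda_k$ and $z_0:=0$. The processes
\[
B_{k,l}(t):=D_{k,l}(t)-\lambda_{k,l}\big(t-z_k(t)\big)
\]
are orthogonal martingales with unit jumps and predictable variations $\lambda_{k,l}(t-z_k(t))$. Conservation of jobs reads $Q_k=\sum_{l=0}^K(B_{l,k}-B_{k,l})+\lambda_k\big(z_k-(P^*z)_k\big)$. Hence the processes
\[
w_k:=\sum_{l=1}^K g(k,l)Q_l,\qquad \xi_k:=\sum_{i,l=0}^K\big(g(k,l)-g(k,i)\big)B_{i,l}
\]
satisfy $w_k=\xi_k+z_k$ and $w_k-(P^*w)_k=Q_k/\lambda_k$. Using \eqref{eq:betag}, we obtain
\begin{equation}
\label{eq:decomp}
F(t)-\gamma t=Z(t)-\gamma W(t),
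\end{equation}
where
\[
Z:=\sum_{i\in S}\big(B_{i,j}+\lambda_{i,j}\xi_i\big),\qquad
W:=\sum_{i\in S}\beta_iw_i=\frac1\gamma\sum_{k=1}^K m_kQ_k .
\]
This is a conditional version of the zero service time view of \cite{MNS}: $\gamma W$ is the expected number of future passes by the jobs now present. Taking means gives
\begin{equation}
\label{eq:mean}
\Theta(t)=\gamma t-\sum_{k=1}^K m_k\,\E Q_k(t).
\end{equation}

For $k\in\cB$, $z_k$ is the idle time. The one-dimensional Skorokhod lemma, applied to $Q_k/\lambda_k=\xi_k-(P^*w)_k+z_k$, gives the first line of
\begin{equation}
\label{eq:fixed}
w_k(t)=
\begin{cases}
\displaystyle\sup_{0\le u\le t}\big[\xi_k(t)-\xi_k(u)+(P^*w)_k(u)\big], & k\in\cB,\\[6pt]
(P^*w)_k(t)+\epsilon_k(t), & k\notin\cB,
\end{cases}
\end{equation}
where $\epsilon_k:=Q_k/\lambda_k$. Regard the right side as a map acting on $w$, and let $d$ be the vector of uniform distances between the components of two arguments. The corresponding vector for their images is at most $P^*d$. So on any interval $[0,T]$, bounded data $(\xi,\epsilon)$ determine a unique bounded solution. The solution is a Lipschitz function of the data in the uniform norm, with a constant independent of $T$, and it is continuous when the data are.

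Let $\wh B_{k,l}$ be independent driftless Brownian motions with variance rates $\lambda_{k,l}$. Define $\wh\xi$ and $\wh Z$ from them by the linear formulas above. Let $\wh w$ solve \eqref{eq:fixed} with data $(\wh\xi,0)$, and put
\[
\wh W:=\sum_{i\in S}\beta_i\wh w_i,\qquad \wh F:=\wh Z-\gamma\wh W,\qquad a:=\E\wh W(1),
\]
where $\wh w_0:=0$.

\begin{proposition}
\label{prop:limit}
The limit \eqref{eq:sigma} exists and equals $\Var\wh F(1)$. Also, $\Theta(t)=\gamma t-\gamma a\sqrt t+o(\sqrt t)$.
\end{proposition}

\begin{proof}
Modify the clock coupling so that critical stations send a job at every ring. The other stations then form a Jackson network with arrival rates $\lambda_k<\mu_k$. Started in its product-form equilibrium, this network dominates the original queues outside $\cB$. The supremum of one of its queues over a unit interval is at most a geometric variable plus a Poisson variable. Therefore $\E\sup_{u\le t}\epsilon_k(u)^4=O(t)$ as $t\to\infty$.

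The Burkholder--Davis--Gundy inequality gives $\E\sup_{u\le t}B_{k,l}(u)^4=O(t^2)$. By the Lipschitz property, the same bound holds for $w$, and hence for $z$. In particular, $z_k(nt)/n\to0$ in probability. The martingale functional central limit theorem now gives $B(n\,\cdot)/\sqrt n\Rightarrow\wh B$, and $\epsilon(n\,\cdot)/\sqrt n\Rightarrow0$ by the first paragraph. Equation \eqref{eq:fixed} is invariant under this scaling, so $(F(t)-\gamma t)/\sqrt t\Rightarrow\wh F(1)$. The fourth moments are bounded, so the first two moments converge.
\end{proof}

\subsection*{Schedules}

The \emph{backward chain} $x_0,x_1,\dots$ has initial law $\beta$ and transition probabilities $p^*$, and is absorbed at $0$. It traces the past route of a job that uses the flow. We write $\sP$ and $\sE$ for its law and expectation, with the Brownian motions held fixed.

A \emph{schedule} on $[u,t]$ is a sequence $t=s_0\ge s_1\ge\dots\ge u$ such that $s_{n+1}$ is a function of $(x_0,\dots,x_n)$, and $s_{n+1}=s_n$ whenever $x_n\notin\cB$. Thus time runs backwards, and the chain may wait only at critical stations. The \emph{reward} of a schedule is the centered Gaussian variable
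\[
R(s):=\sE\sum_{n\ge0}\big[\wh\xi_{x_n}(s_n)-\wh\xi_{x_n}(s_{n+1})\big].
\]
The schedules form a compact subset of a countable product of intervals. The absorption time has finite mean, so $R$ is continuous on this set and is bounded by a constant multiple of $\sup_{[0,t]}|\wh B|$. We fix a dense sequence $s^1,s^2,\dots$ of schedules on $[0,1]$. The maximum and minimum of $R(s^1),\dots,R(s^L)$ then converge in mean square to $\max R$ and $\min R$ as $L\to\infty$.

\begin{lemma}
\label{lem:schedule}
$\wh W(t)$ is the maximum of $R(s)$ over the schedules on $[0,t]$.
\end{lemma}

\begin{proof}
Consider the maximum when $x_0=k$. To choose a schedule is to choose $s_1$ and then, for each value of $x_1$, a schedule on $[0,s_1]$. So these maxima form a locally bounded solution of \eqref{eq:fixed} with data $(\wh\xi,0)$, and they equal $\wh w_k(t)$. Now average over $x_0$.
\end{proof}

For a schedule on $[0,1]$ and $u\in(0,1]$, let $N(u)$ be the first $n$ with $s_{n+1}<u$ or $x_n=0$. This is a stopping time of the backward chain. With $\pi_k(u):=\sP(x_{N(u)}=k)$, the reward is the Wiener integral
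\begin{equation}
\label{eq:wiener}
R(s)=\sum_{k=1}^K\int_0^1\pi_k(u)\,d\wh\xi_k(u).
\end{equation}

Call step $n\ge1$ a \emph{return} if $x_{n-1}=j\neq0$ and $x_n\in S$. Started from $k$, the chain visits station $l$ on average $\lambda_lg(k,l)$ times. Its mean number of returns is therefore
\[
m_k^*:=\gamma\,g(k,j).
\]
By \eqref{eq:betag}, the mean number of returns under $\sP$ is $\sum_i\beta_im_i^*=M$.

\begin{lemma}
\label{lem:cov}
At time $1$,
\[
\Cov(\wh\xi_k,\wh\xi_l)=g(k,l)+g(l,k),\qquad \Cov(\wh Z,\wh\xi_k)=m_k+m_k^*,\qquad \Var\wh Z=\breve\sigma^2 .
\]
\end{lemma}

\begin{proof}
For functions $f,h$ on $\{0,\dots,K\}$ that vanish at $0$, expansion gives
\[
\sum_{i,l=0}^K\lambda_{i,l}(f_l-f_i)(h_l-h_i)=\sum_{i=1}^K\lambda_i\big[f_i\,((I-P)h)_i+h_i\,((I-P)f)_i\big].
\]
For $f=g(k,\cdot)$ we have $\lambda_i((I-P)f)_i=\delta_{i,k}$, which yields the first formula. Next, $\Cov(\wh B_{i,j},\wh\xi_k)=\lambda_{i,j}\big(g(k,j)-g(k,i)\big)$, so
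\[
\Cov(\wh Z,\wh\xi_k)=\sum_{i\in S}\lambda_{i,j}\big(g(k,j)+g(i,k)\big)=m_k^*+m_k .
\]
Finally, with $y:=\sum_{i,i'\in S}\lambda_{i,j}\lambda_{i',j}\,g(i,i')$, we have $\Var\wh Z=\gamma+2(\gamma M-y)+2y$.
\end{proof}

\section{Balancing Reduces the Variance}
\label{sec:bravo}

We use a standard refinement of the Gaussian Poincar\'e inequality.

\begin{lemma}
\label{lem:gauss}
Let $Y_1,\dots,Y_L$ be centered and jointly Gaussian, with variances at most $v$. Then
\[
\Var\big(\min_iY_i\big)+\tfrac14\Var\big(\max_iY_i-\min_iY_i\big)\le v .
\]
\end{lemma}

\begin{proof}
Write $\min_iY_i=f(\zeta)$, where $\zeta$ is a standard Gaussian vector and $f$ is $\sqrt v$-Lipschitz. Let $f_n$ be the Hermite component of $f$ of degree $n$. Then $\sum_{n\ge1}n\,\E f_n^2=\E|\nabla f|^2\le v$. The first variance in the statement is $\sum_{n\ge1}\E f_n^2$. The even part of $f$ is $(\min_iY_i-\max_iY_i)/2$, whose variance is $\sum_{n\ge1}\E f_{2n}^2$. Adding the two sums proves the claim.
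\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:main} (i):}
By \eqref{eq:betag}, the backward chain visits station $l$ on average $\lambda_lm_l/\gamma$ times. If $b=0$, it never visits $\cB$. Then $\wh W=0$ and $\sigma^2=\breve\sigma^2$.

In general, $\wh F(1)=\min_s\big(\wh Z(1)-\gamma R(s)\big)$. By \eqref{eq:wiener} and Lemma~\ref{lem:cov}, the variance of $\wh Z(1)-\gamma R(s)$ is
\[
\int_0^1\Big[\breve\sigma^2-2\gamma\sum_k\pi_k(u)(m_k+m_k^*)+2\gamma^2\sum_{k,l}\pi_k(u)\pi_l(u)g(k,l)\Big]du .
\]
By the strong Markov property, $\lambda_l\sum_k\pi_k(u)g(k,l)$ is the mean number of visits to $l$ from step $N(u)$ onwards. It is therefore at most $\lambda_lm_l/\gamma$. So the last term in the bracket is at most $2\gamma\sum_l\pi_l(u)m_l$, and the variance is at most $\breve\sigma^2$. Applying Lemma~\ref{lem:gauss} to $s^1,\dots,s^L$ and letting $L\to\infty$ gives
\[
\sigma^2+\frac{\gamma^2}{4}\Var\big(\max R-\min R\big)\le\breve\sigma^2 .
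\]
Suppose that $b\ge1$, and take $k\in\cB$ with $m_k>0$. The schedule that never waits has reward $0$. The schedule that spends all its time at the first visit to $k$ has as its reward a positive multiple of $\wh\xi_k(1)$, and $\Var\wh\xi_k(1)=2g(k,k)>0$. Hence $\max R-\min R$ is unbounded, and so has positive variance. \qed

\medskip
The same two schedules show that $a>0$ when $b\ge1$.

\section{Flows with Feedback}
\label{sec:feedback}

Part (iii) of Theorem~\ref{thm:main} is immediate if $M=0$ or $b=0$, so assume here that $M>0$ and $b\ge1$. We show that the flow remains correlated with $\wh Z$.

Let $\eta_n$ be the step at which the $n$th return occurs. Given that $\eta_n=\ell$, and given $x_0,\dots,x_{\ell-1}$, the state $x_\ell$ has law $\beta$. So the chain starts afresh at each return. Since the mean number of returns is $M$,
\[
\sP(\eta_n<\infty)=\Big(\frac{M}{1+M}\Big)^n .
\]
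For a schedule on $[0,1]$, let $\tau_n:=s_{\eta_n}$, with $\tau_n:=0$ if $\eta_n=\infty$. The sequence $\tau_n$ is nonincreasing. On $\{\eta_n=\ell\}$, $\tau_n$ is a function of $x_0,\dots,x_{\ell-1}$. Given these states, the remainder of the schedule is a schedule on $[0,\tau_n]$ for the restarted chain.

\begin{lemma}
\label{lem:covR}
For every schedule $s$ on $[0,1]$,
\[
\Cov\big(R(s),\wh Z(1)\big)\le1+2M-\sE\sum_{n\ge1}\tau_n .
\]
\end{lemma}

\begin{proof}
The covariance is $\int_0^1\sum_k\pi_k(u)(m_k+m_k^*)\,du$. By \eqref{eq:mk}, $\sum_k\pi_k(u)m_k\le1+M$. The sum $\sum_k\pi_k(u)m_k^*$ is the mean number of returns after step $N(u)$. Since $\eta_n\le N(u)$ exactly when $\tau_n\ge u$, this mean is $M-\sum_n\sP(\tau_n\ge u)$. Now integrate over $u$.
\end{proof}

Next we show that a nearly optimal schedule has a fair chance of making about $M$ returns before its time runs out. Fix
\[
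n:=\lceil M\rceil,\qquad \varrho:=\Big(\frac M{1+M}\Big)^n\ \ge\ \frac{\min(M,1)}4 .
\]
Let $s^{(L)}$ be the first maximizer of $R$ among $s^1,\dots,s^L$, and let $\tau_n^{(L)}$ be its value of $\tau_n$.

\begin{lemma}
\label{lem:returns}
$\displaystyle\liminf_{L\to\infty}\ \E\,\sP\big(\tau_n^{(L)}>\varrho^2/16\big)\ge\varrho^3/144$.
\end{lemma}

\begin{proof}
The \emph{lazy} schedule spends all its time at the first visit to $\cB$. Let $\pi_k^0$ be the probability that this visit is to $k$. The lazy reward on $[0,t]$ is $\sum_{k\in\cB}\pi_k^0\wh\xi_k(t)$. Since $\wh w_k=(P^*\wh w)_k$ outside $\cB$, we have $\wh W=\sum_{k\in\cB}\pi_k^0\wh w_k$. So the best schedule on $[0,t]$ exceeds the lazy one by
\[
U(t):=\sum_{k\in\cB}\pi_k^0\big(\wh w_k(t)-\wh\xi_k(t)\big).
\]
By \eqref{eq:fixed}, $U$ is nondecreasing with $U(0)=0$. By Brownian scaling, $\E U(t)=a\sqrt t$.

The variable $U(1)$ is the maximum of a centered Gaussian family that contains $0$. The positive part of each member has mean at most $a$, so each member has variance at most $2\pi a^2$. Lemma~\ref{lem:gauss}, with signs reversed, gives $\Var U(1)\le2\pi a^2$. Hence
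\begin{equation}
\label{eq:U2}
\E\,U(1)^2\le 9a^2 .
\end{equation}

Let $W_n$ be the supremum of $R$ over the schedules on $[0,1]$ that are lazy from the $n$th return onwards. We claim that
\begin{equation}
\label{eq:gap}
\E W_n\le a\sqrt{1-\varrho^2}\le a\,(1-\varrho^2/2).
\end{equation}
Take a schedule $s'$ on $[u,1]$ that is lazy from the $n$th return onwards, and any schedule $s''$ on $[0,u]$. Combine them as follows. Follow $s'$ until the first visit to $\cB$ at or after step $\eta_n$. There $s'$ waits until time $u$. From time $u$, continue with $s''$ applied to the restarted chain. This is consistent, because $s''$ cannot have waited before that visit. The result is a schedule on $[0,1]$ with reward $R(s')+\varrho R(s'')$. Maximizing, taking means and scaling give
\[
a\ge\sqrt{1-u}\;\E W_n+\varrho\,a\sqrt u .
\]
The choice $u=\varrho^2$ proves \eqref{eq:gap}.

Making an arbitrary schedule lazy from the $n$th return onwards lowers its reward by at most $\sE\,U(\tau_n)$. So for every $s$ and every $u\in(0,1)$,
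\[
R(s)\le W_n+\varrho\,U(u)+U(1)\,\sP(\tau_n>u).
\]
Take $s=s^{(L)}$ and $u=\varrho^2/16$, and put $p_L:=\E\,\sP(\tau_n^{(L)}>u)$. Since $\sP(\tau_n>u)\le\varrho$, the Cauchy--Schwarz inequality and \eqref{eq:U2} bound the mean of the last term by $3a\sqrt{\varrho p_L}$. Thus
\[
\E R(s^{(L)})\le a-a\varrho^2/2+a\varrho^2/4+3a\sqrt{\varrho p_L}.
\]
The left side tends to $a>0$, and the lemma follows.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:main} (iii):}
Gaussian integration by parts and Lemma~\ref{lem:covR} give
\[
\Cov\Big(\max_{i\le L}R(s^i),\wh Z(1)\Big)
=\sum_{i\le L}\Prob\big(s^{(L)}=s^i\big)\Cov\big(R(s^i),\wh Z(1)\big)
\le1+2M-n\,\E\,\sE\,\tau_n^{(L)},
\]
where we take the $s^i$ distinct. Let $L\to\infty$, and use Lemma~\ref{lem:returns} and $n\ge(1+2M)/3$. We get
\[
\sigma\breve\sigma\ge\Cov\big(\wh F(1),\wh Z(1)\big)
=\breve\sigma^2-\gamma\Cov\big(\wh W(1),\wh Z(1)\big)
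\ge\frac{\gamma n\varrho^5}{2304}\ge\frac{\varrho^5}{6912}\,\breve\sigma^2 .
\]
Dividing by $\breve\sigma$ and squaring proves (iii). \qed

\section{A Transient Arrival Theorem}
\label{sec:arrival}

We return to the discrete network and assume only (A1) and (A2). Let $H_t$ be the transition kernel of $Q$. Let $e_k$ be the $k$th unit vector, with $e_0:=0$. Define
\[
\nu_t(q):=\sum_{i\in S\setminus\{0\}}\mu_ip_{i,j}\,\Prob\big(Q(t)=q+e_i\big)
+\mathbf 1_{\{0\in S\}}\,\lambda_{0,j}\,\Prob\big(Q(t)=q\big).
\]
This is the rate at time $t$ of moves counted by $F$ in which the other jobs are in state $q$. Its total mass is $\theta(t)$. This mass is positive for $t>0$, because by (A2) every station can be reached from the outside.

In equilibrium, the classical arrival theorem says that this measure is proportional to the stationary law \cite{Kelly}, and so it is invariant under $H$. From an empty start, one inequality survives.

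\begin{proposition}
\label{prop:arrival}
For $0<r\le v$ we have $\nu_rH_{v-r}\le\nu_v$ at every state. In particular, $\theta$ is nondecreasing.
\end{proposition}

The proof combines time reversal \cite{Kelly} with the pathwise monotonicity of Jackson-type networks in their arrival times \cite{BF}. A related monotonicity property of the total population, from an empty start, is in \cite{Lin}.

\begin{proof}
The \emph{reversed network} has exogenous rates $\lambda_{k,0}$, service rates $\mu_k$ and routing $p^*$. Let $H_t^*$ be its kernel, and put $\omega(q):=\prod_k(\lambda_k/\mu_k)^{q_k}$. This measure need not be finite. For $k\ne l$, the $\omega$-flux from $q+e_k$ to $q+e_l$ in the original network is $\omega(q)\lambda_{k,l}$. So is the flux in the opposite direction in the reversed network. The two networks also have the same total jump rate in each state. Their generators are bounded, so
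\[
\omega(q)H_t(q,q')=\omega(q')H_t^*(q',q).
\]
Since $Q(0)=0$, it follows that $\nu_t(q)=\omega(q)\sum_{i\in S}\lambda_{i,j}H_t^*(q+e_i,0)$, and that
\[
(\nu_rH_{v-r})(q')=\omega(q')\sum_{i\in S}\lambda_{i,j}\sum_qH^*_{v-r}(q',q)\,H_r^*(q+e_i,0).
\]
It therefore suffices to show that
\begin{equation}
\label{eq:early}
\sum_qH^*_{v-r}(q',q)\,H_r^*(q+e_i,0)\le H_v^*(q'+e_i,0).
\end{equation}
For $i=0$ this is an equality. For $i\ge1$, each side is the probability that the reversed network, started from $q'$ and given one extra job at $i$, is empty at time $v$. The extra job comes at time $v-r$ on the left and at time $0$ on the right.

Couple these \emph{late} and \emph{early} systems as follows. They share all other exogenous arrivals. They share a Poisson clock of rate $\mu_k$ at each station $k$, at whose rings a service is completed if the station is nonempty. Finally, the $n$th job served at $k$ has the same destination in both.

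We claim that at every time and every station, the early system has completed at least as many services as the late one. Suppose this holds just before a ring at $k$. Then $k$ has received at least as many jobs in the early system. If the completion counts at $k$ are equal, the early queue is thus at least as long as the late queue, and the late count cannot move ahead. The claim follows by induction over the rings.

Consequently, at least as many jobs have left the early system by time $v$. The total inputs are equal at that time. So the early system is empty whenever the late one is, which proves \eqref{eq:early}.
\end{proof}

Let $\E_r$ denote expectation for the network started at time $r>0$ with law $\nu_r/\theta(r)$. Let $\E_r^+$ denote the same with one job added at $j$ (no job is added if $j=0$). A \emph{test function after $r$} is a bounded measurable function of the points of $F$ in a bounded subinterval of $(r,\infty)$, which increases by an amount in $[0,1]$ when a point is added.

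\begin{lemma}
\label{lem:palm}
\begin{enumerate}
\item[(a)] Let $(\Phi_r)$ be a jointly measurable, uniformly bounded family, where $\Phi_r$ is a test function after $r$. Then
\[
\E\int_{(u,v]}\Phi_r\,dF(r)=\int_u^v\E_r^+\Phi_r\,d\Theta(r).
\]
\item[(b)] If $\Phi$ is a test function after $r$, then $0\le\E_r^+\Phi-\E_r\Phi\le M$.
\item[(c)] If $r\le v$ and $\Phi$ is a test function after $v$ with $|\Phi|\le h$, then
\[
\E_r\Phi\le\E_v\Phi+2h\log\frac{\theta(v)}{\theta(r)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Apply the strong Markov property at the points of $F$, and then the compensation formula. The points of $F$ that leave the network in state $q+e_j$ occur at rate $\nu_r(q)$.

(b) Under the clock coupling, the two systems differ by one job until that job leaves. It moves only when the smaller system has no job at its station, and its successive positions follow the routing probabilities $p$. Its moves are the only extra moves of the larger system. On average, at most $m_j=M$ of them are counted by $F$.

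(c) Put $\delta:=1-\theta(r)/\theta(v)$. By Proposition~\ref{prop:arrival}, $\nu_v/\theta(v)$ is a mixture of $\nu_rH_{v-r}/\theta(r)$, with weight $1-\delta$, and another probability measure. So $\E_v\Phi=(1-\delta)\E_r\Phi+\delta y$ for some $|y|\le h$. Finally, $\delta\le\log(\theta(v)/\theta(r))$.
\end{proof}

\section{The Cube-Root Bound}
\label{sec:lower}

If the variance is small, a point of $F$ must be followed by a deficit of points soon afterwards. By Lemma~\ref{lem:palm}(c), earlier points see the same deficit unless $\theta$ has grown in between. Too many points sharing one deficit would create a covariance larger than the variances allow. We now make this precise.

Let $t_0$, $t_1$ and $V$ be as in Theorem~\ref{thm:finite}, and put
\[
X(r,v):=F(v)-F(r)-\Theta(v)+\Theta(r).
\]
Let $\psi(x)$ be the truncation of $x$ to $[-3\sqrt V,3\sqrt V]$, and define
\[
\Psi(x):=\int_0^x\psi(y)\,dy,\qquad \varphi(x):=\Psi(x+1)-\Psi(x).
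\]
The function $\varphi$ is nondecreasing, $1$-Lipschitz and bounded in absolute value by $3\sqrt V$. So for $t_0\le r\le v\le t_1$, $\varphi(X(r,v))$ is a test function after $r$, with variance at most $V$.

\begin{lemma}
\label{lem:deficit}
Let $t_0\le u<v\le t_1$ satisfy $\Theta(v)-\Theta(u)=16V$. Then there is $r\in[u,v]$ with
\[
\E_r\,\varphi\big(X(r,v)\big)\le\E\,\varphi\big(X(r,v)\big)-\tfrac14 .
\]
\end{lemma}

\begin{proof}
Following the jumps and the drift of $r\mapsto\Psi(X(r,v))$ gives the pathwise identity
\[
\Psi\big(X(u,v)\big)=\int_{(u,v]}\varphi\big(X(r,v)\big)\,dF(r)-\int_u^v\psi\big(X(r,v)\big)\,d\Theta(r).
\]
The left side has mean at most $V/2$, because $\Psi(x)\le x^2/2$. We have $\varphi\ge\psi$ everywhere. Since $V\ge1$, we also have $\varphi-\psi=1/2$ on $[-2\sqrt V,2\sqrt V]$. By Chebyshev's inequality, $\E(\varphi-\psi)(X(r,v))\ge3/8$. Take means, and use Lemma~\ref{lem:palm}(a) and the first inequality of Lemma~\ref{lem:palm}(b). This yields
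\[
\int_u^v\Big[\E_r\varphi\big(X(r,v)\big)-\E\varphi\big(X(r,v)\big)\Big]d\Theta(r)\le\frac V2-\frac38\cdot16V<-\frac14\cdot16V. \qedhere
\]
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:finite}:}
The claims on $\theta$ were proved in Section~\ref{sec:arrival}. Consider a window $[u,v_0]\subseteq[t_0,t_1]$ with $\Theta(v_0)-\Theta(u)=128(1+M)V$, and put $\varepsilon:=\log(\theta(v_0)/\theta(u))$. We show that
\begin{equation}
\label{eq:window}
\varepsilon\ge\frac1{96\sqrt V}.
\end{equation}

Let $J:=\lfloor8M\rfloor+1$, so that $M\le J/8$ and $16(J+1)\le128(1+M)$. Apply Lemma~\ref{lem:deficit} $J$ times, moving backwards from $v_0$. This gives $v_0\ge v_1\ge\dots\ge v_J$ with $\Theta(v_{i-1})-\Theta(v_i)\le16V$, such that $\Phi_i:=\varphi(X(v_i,v_{i-1}))$ satisfies
\[
\E_{v_i}\Phi_i\le\E\Phi_i-\tfrac14,\qquad i=1,\dots,J.
\]
There is still room to choose $v_{J+1}\ge u$ with $\Theta(v_J)-\Theta(v_{J+1})=16V$.

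The $\Phi_i$ depend on disjoint intervals, so $Y:=\sum_i\Phi_i$ is itself a test function after $v_J$. Apply Lemma~\ref{lem:palm}(b) to $Y$, and Lemma~\ref{lem:palm}(c) to each $\Phi_i$. For $r\in[v_{J+1},v_J]$ we obtain
\[
\E_r^+Y-\E Y\le M-\frac J4+6J\sqrt V\,\varepsilon\le J\Big(6\sqrt V\,\varepsilon-\frac18\Big).
\]
The standard deviation of $Y$ is at most $J\sqrt V$. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:palm}(a),
\[
-JV\le\Cov\big(F(v_J)-F(v_{J+1}),\,Y\big)=\int_{v_{J+1}}^{v_J}\big(\E_r^+Y-\E Y\big)\,d\Theta(r)\le16JV\Big(6\sqrt V\,\varepsilon-\frac18\Big).
\]
This is \eqref{eq:window}. Hence $[t_0,t_1]$ contains at most $96\sqrt V\log(\theta(t_1)/\theta(t_0))$ consecutive windows. What is left over carries less mean flow than one window, and the theorem follows. \qed

\medskip
From now on we again assume (A3).

\begin{proposition}
\label{prop:tradeoff}
We have
\begin{equation}
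\label{eq:tradeoff}
\gamma\le1024\,(1+M)\,\sigma^2\,(1+272\,\sigma a)
\qquad\text{and}\qquad
\gamma a^2\le4(1+M)\,b .
\end{equation}
\end{proposition}

\begin{proof}
Apply Theorem~\ref{thm:finite} on $[t,2t]$ and let $t\to\infty$. Since $\Var(F(v)-F(r))\le2\Var F(v)+2\Var F(r)$, we may take $V=(8\sigma^2+o(1))t$. By Proposition~\ref{prop:limit} and the monotonicity of $\theta$,
\[
\theta(2t)\le\gamma,\qquad \theta(t)\ge\frac{\Theta(t)}t=\gamma\Big(1-\frac{a+o(1)}{\sqrt t}\Big).
\]
Also $\Theta(2t)-\Theta(t)\sim\gamma t$. The first inequality follows, because $96\sqrt8<272$.

For the second, delete each exogenous arrival with probability $\delta\in(0,1)$. By the clock coupling, this can only decrease $\Theta$. The thinned network is stable, and its queue lengths are dominated by their geometric equilibrium laws. The equilibrium means are at most $1/\delta$ on $\cB$, and are bounded uniformly in $\delta$ elsewhere. Put $\kappa:=\sum_{k\in\cB}m_k$. Then \eqref{eq:mean} for the thinned network gives
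\[
\Theta(t)\ge(1-\delta)\gamma t-\kappa/\delta-O(1).
\]
With $\delta=x/\sqrt t$ we find $\gamma a\le\gamma x+\kappa/x$ for every $x>0$. Hence $\gamma a^2\le4\kappa$, and $\kappa\le(1+M)b$ by \eqref{eq:mk}.
\end{proof}

\noindent{\em Proof of Theorem~\ref{thm:main} (ii):}
If $M\ge1$, the claim follows from (iii). If $M<1$, put $y:=\sigma^2/\gamma$. Proposition~\ref{prop:tradeoff} gives
\[
1\le2048\,y\,\big(1+272\sqrt{8by}\big).
\]
So either $y\ge1/4096$, or $y^{3/2}\sqrt b$ is at least a universal positive constant. In both cases $y$ is at least a universal multiple of $b^{-1/3}$. Finally, $\breve\sigma^2\le3\gamma$. \qed

\medskip
Proposition~\ref{prop:tradeoff} also shows that regular output requires a large backlog. For the total output of the network, $m_k=1$ at every station and $M=0$. By \eqref{eq:mean}, the normalized backlog
\[
\bar q:=\lim_{t\to\infty}\frac{\E\sum_kQ_k(t)}{\sqrt{\gamma t}}
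\]
equals $a\sqrt\gamma$. So the first inequality in \eqref{eq:tradeoff} bounds $\sigma^2/\gamma$ from below by a universal multiple of $(1+\bar q)^{-2/3}$, however many stations there are.

\section{Examples}
\label{sec:example}

\subsection*{Queues in Series}

\noindent{\em Proof of Theorem~\ref{thm:main} (iv):}
The lower bound follows from (i) and (ii), since $b\le K$. For the upper bound, take $K$ stations in series with $\alpha_1=\mu_1=\dots=\mu_K=1$, and let $F$ be the output. Then $\breve\sigma^2=1$. Reading the index $K+1$ as $0$, we have $\wh Z=\wh B_{0,1}$ and $\wh\xi_k=\wh B_{0,1}-\wh B_{k,k+1}$. The backward chain is deterministic, and Lemma~\ref{lem:schedule} gives the functional of Glynn and Whitt \cite{GW}:
\[
\wh F(1)=\min_{0=u_0\le u_1\le\dots\le u_{K+1}=1}\ \sum_{k=0}^K\big[\wh B_{k,k+1}(u_{k+1})-\wh B_{k,k+1}(u_k)\big].
\]
By \cite{Bar,GTW}, $-\wh F(1)$ has the law of the largest eigenvalue $\Lambda_n$ of an $n\times n$ Hermitian matrix $A$ with density proportional to $\exp(-\operatorname{tr}A^2/2)$, where $n=K+1$. By \cite[Corollary~3]{LR}, $\Var\Lambda_n\le Cn^{-1/3}$ for a universal constant $C$. \qed

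\medskip
The moments of $n^{1/6}(\Lambda_n-2\sqrt n)$ converge to those of the GUE Tracy--Widom law \cite{LR}. So for the line, $K^{1/3}\sigma^2$ tends to the variance of that law, which is about $0.813$.

\subsection*{One Critical Station}

If $\cB=\{k\}$, every variance rate has a closed form. In this case $\gamma\wh W=m_k\wh w_k/g(k,k)$, and $(P^*\wh w)_k$ is $\wh w_k$ times a return probability. Equation \eqref{eq:fixed} is then solved by $\wh w_k(t)=\wh\xi_k(t)-\min_{u\le t}\wh\xi_k(u)$. At time $1$ this variable has variance $2g(k,k)(1-2/\pi)$. Its covariance with $\wh Z(1)$ is $(m_k+m_k^*)/2$, because the time of the minimum has mean $1/2$. Therefore
\begin{equation}
\label{eq:one}
\sigma^2=\breve\sigma^2-\frac{\lambda_km_k}{G_{k,k}}\Big[m_k^*+\Big(\frac4\pi-1\Big)m_k\Big].
\end{equation}
For the output of an M/M/1 queue, this recovers the factor $2(1-2/\pi)$ of \cite{AMNW}.

As a numerical illustration, take the six-station routing matrix and the exogenous rates of \cite[Section~6]{MNS}, now with Poisson arrivals and exponential services. Station $4$ has $\lambda_4=8$. It sends half of its jobs to station $5$, which returns them, and the other half to station $6$, from which they leave. Let $\mu_4=8$, and give all other stations spare capacity. Then $G_{4,4}=2$, and \eqref{eq:one} gives the following values.
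\[
\begin{array}{c|ccccc}
\text{flow} & \gamma & m_4 & m_4^* & \breve\sigma^2 & \sigma^2\\ \hline
5\to4 & 4 & 1 & 1 & 12 & 12-16/\pi\approx6.91\\
4\to6 & 4 & 1 & 0 & 4 & 8-16/\pi\approx2.91\\
2\to4 & 2 & 0 & 1/2 & 2 & 2
\end{array}
\]
The flow $2\to4$ has no critical station upstream and is unaffected.

\section{Conclusion}
\label{sec:conclusion}

In Jackson networks that start empty and have no overloaded station, balancing strictly reduces the asymptotic variance of every downstream flow. The smallest ratio achievable with $K$ stations has order $K^{-1/3}$, so no routing improves on a line by more than a constant factor. The ratio can tend to zero only if the probability of returning to the flow tends to zero.

We have not found the best constant in Theorem~\ref{thm:main}(ii), and we do not know whether the line is exactly optimal. With several critical stations we characterize $\sigma^2$ and bound it, but give no closed form. The proof of Proposition~\ref{prop:arrival} uses both the product form and the monotonicity of single-class networks. The corresponding questions for general service times and for the multi-class networks of \cite{MNS} are not settled here.

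\end{document}
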